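# Adaptive Spiking Neurons Parallelize over Time, While Facilitating Ones Are Inherently Serial

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking neural networks are slow to train on long sequences because every spike resets the neuron and moves its threshold, so spikes are computed one after another. Exact algorithms of polylogarithmic depth have been known only for neurons with a single state variable. This work resolves the question for the adaptive leaky integrate-and-fire neuron. With any fixed number of slow, threshold-raising adaptation variables, and with soft or hard reset, the spike train on $T$ arbitrary inputs is computed by threshold circuits of polynomial size and depth $O(\log T)$. The reason is a weak form of order preservation: with $r$ adaptation variables, the spike counts of two runs change order at most $r$ times. For soft reset without adaptation, we also reduce the worst-case work of exact parallel simulation from quadratic to $O(T\log T)$, and we rule out constant depth unless $\mathsf{TC}^0=\mathsf{NC}^1$. In contrast, if a spike lowers the threshold, however slightly, simulating one neuron on irregularly timed inputs is $\mathsf P$-complete under both reset rules.

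## 1 Introduction

Transformers and state space models can be trained on long sequences because their layers process all time steps at once. Spiking neural networks lack this advantage even when they are feedforward. Whether a neuron fires depends on when it fired before, both through the reset of its membrane potential and through the rise of its threshold, which is called adaptation (Kobayashi et al., 2009; Bellec et al., 2020).

The usual response is to change the neuron, by removing the reset (Fang et al., 2023) or smoothing the spike (Feng et al., 2025). Methods that keep the dynamics mostly remain sequential in the worst case (Taylor et al., 2023; Morrill et al., 2026). Recently, Yang (2026) asked how the reset rule determines parallelizability, and gave exact scans for neurons whose only state is the membrane potential. Hard reset takes $O(T\log T)$ work, while the maps scanned for soft reset can have quadratic size. With adaptation, that method predicts a range for the second variable and loses parallelism when the prediction fails. To our knowledge, it has remained open whether an adaptive neuron can be simulated exactly in polylogarithmic depth and polynomial size.

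Our answer draws on one idea from the analysis of chain of thought by Li et al. (2024) and parallels another. First, a non-associative recurrence can be parallel if its steps preserve an order. They use this to place iterated rounded addition in $\mathsf{AC}^0$. Second, a model that writes one bit and later reads it back can evaluate a circuit gate by gate. A spike train is a chain of one-bit outputs fed back to the neuron, so either behavior is conceivable. We show that the sign of the feedback decides which one occurs.

Our main result is that adaptive neurons are in $\mathsf{TC}^1$ (Theorem 3.1). The argument of Li et al. needs a finite, totally ordered state set, whereas an adaptive neuron has a continuous state of dimension $r+1$. We replace order preservation by a bound on how often order can fail. On the same input, the spike counts of two runs exchange the lead at most $r$ times (Theorem 3.2). A block of inputs therefore admits only polynomially many spike patterns, and these can be listed in parallel. Without adaptation, we factor the soft-reset neuron exactly into two order-preserving recurrences, which gives near-linear work (Theorem 3.4).

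We then turn to lower bounds. A single soft-reset neuron with leak $1/2$ is $\mathsf{NC}^1$-hard (Theorem 3.5). If adaptation is negative, so that a spike makes later spikes easier, one neuron can store a whole Boolean circuit in the timing of its spikes and evaluate it (Theorem 3.6). For neurons with one slow adaptation variable, this yields a dichotomy that is the same for both reset rules (Corollary 3.7). Table 1 summarizes the results.

| Neuron | Previous worst case | This paper |
|---|---|---|
| No adaptation, soft reset | quadratic work, polylogarithmic depth | $O(T\log T)$ work, $O(\log T\log\log T)$ depth; $\mathsf{NC}^1$-hard |
| $r$ slow positive adaptation variables, either reset | sequential | polynomial size, depth $O(\log T)$ |
| One slow negative adaptation variable, either reset | sequential, no hardness known | $\mathsf P$-complete (irregular times) |

*Table 1: Exact simulation of one neuron on $T$ inputs.*

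## 2 Notations and Preliminaries

We write $\odot$ for the entrywise product, $\mathbf 1$ for the all-ones vector and $\mathbb 1[\cdot]$ for an indicator. Let $\mathrm{frac}(z)=z-\lfloor z\rfloor$ and $\mathrm{clip}(z)=\min(1,\max(0,z))$. Sign changes of a sequence are counted after deleting its zeros.

### 2.1 Adaptive Leaky Integrate-and-Fire Neurons

A neuron has a reset rule, a membrane rate $\alpha>0$, and $r\ge0$ adaptation variables with rates $k_i>0$ and strengths $b_i$. Its input consists of currents $x_1,\dots,x_T$ of either sign, arriving at times $0=\tau_0\le\tau_1\le\dots\le\tau_T$. The decay factors are $\beta_t=e^{-\alpha(\tau_t-\tau_{t-1})}$ and $\rho_{t,i}=e^{-k_i(\tau_t-\tau_{t-1})}$.

**Dynamics:** The state is a potential $u_t\in\mathbb R$ and a vector of traces $h_t\in\mathbb R^r$, both initially zero. Step $t$ computes

$$v_t=\beta_tu_{t-1}+x_t,\qquad g_t=\rho_t\odot h_{t-1},\qquad \theta_t=1+\langle b,g_t\rangle,\qquad s_t=\mathbb 1[v_t\ge\theta_t],$$

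$$h_t=g_t+s_t\mathbf 1,\qquad u_t=\begin{cases}v_t-s_t&\text{(soft reset)},\\ (1-s_t)v_t&\text{(hard reset)}.\end{cases}$$

The spike count is $N_t=\sum_{j\le t}s_j$. The case $r=0$ is the leaky integrate-and-fire (LIF) neuron, and $r=1$ is the usual adaptive LIF neuron. The choice $\tau_t=t$ is the *uniform grid*. Irregular times arise with event data and with input-dependent step sizes.

**Feedback kernel:** Under soft reset, a spike lowers the margin $v_t-\theta_t$ at delay $\tau$ by

$$\kappa(\tau)=e^{-\alpha\tau}+\sum_i b_ie^{-k_i\tau},$$

and the effects of different spikes add. This is the spike response form of the neuron (Gerstner and Kistler, 2002).

### 2.2 Parallel Complexity

**Problem.** Fix a neuron with rational strengths. An instance of its *simulation problem* lists $x_t,\beta_t,\rho_t$ for $t\le T$. These are rational numbers, and the decay factors are promised to come from some sequence of times. The answer is $s_T$. For integer rates we may instead list $x_t$ and rational numbers $q_t=e^{\tau_t}$, from which the decay factors are obtained by powering. Our algorithms output all $T$ spikes.

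**$\mathsf{TC}^i$, $\mathsf{NC}^i$ and $\mathsf P$.** The class $\mathsf{TC}^i$ consists of the problems with polynomial-size threshold circuits of depth $O(\log^i n)$. The class $\mathsf{NC}^i$ is defined likewise with gates of fan-in two. We have $\mathsf{TC}^0\subseteq\mathsf{NC}^1\subseteq\mathsf{TC}^1\subseteq\mathsf{NC}^2$. A problem that is $\mathsf P$-complete under logspace reductions has no uniform circuits of polynomial size and polylogarithmic depth unless $\mathsf{NC}=\mathsf P$. Iterated sums and products of integers are in uniform $\mathsf{TC}^0$, hence in logspace (Hesse et al., 2002). The same follows for rationals kept as unreduced fractions.

**Time and work.** Theorem 3.4 uses the concurrent-read, exclusive-write PRAM with exact unit-cost arithmetic. Work is the total number of operations. In this model, two sorted lists of total length $L$ can be merged, and each ranked in the other, in $O(\log\log L)$ time and $O(L)$ work (Kruskal, 1983).

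## 3 Parallel Complexity of Spiking Neurons

### 3.1 Adaptive Neurons Have Logarithmic Depth

**Definition 3.1 (Adapting neuron).** A neuron is *adapting* if all $b_i\ge0$ and, in the case of hard reset, all $k_i\le\alpha$.

The second condition says that adaptation decays no faster than the membrane potential.

**Theorem 3.1.** *The spike train of every adapting neuron is computed by logspace-uniform threshold circuits of polynomial size and depth $O(\log T)$. In particular, its simulation problem is in $\mathsf{TC}^1$.*

The theorem assumes nothing about the firing rate, the size of the inputs, the length of the memory, or the distance of the potential from the threshold. The inputs of a layer are weighted sums of the spikes of the previous layer. Hence a feedforward network with $\ell$ layers of such neurons has depth $O(\ell\log T)$.

**Definition 3.2 (Runs and feasible patterns).** Fix a block of $L$ consecutive steps, renumbered $1,\dots,L$. A *run* is the trajectory on this block from an arbitrary state $(u_0,h_0)\in\mathbb R\times\mathbb R^r_{\ge0}$, with spikes counted from the start of the block. A pattern in $\{0,1\}^L$ is *feasible* if some run produces it.

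**Theorem 3.2.** *For any two runs of an adapting neuron on the same block, the difference $N_t-N'_t$ of their spike counts changes sign at most $r$ times.*

**Corollary 3.3.** *For an adapting neuron, a block of length $L$ has at most $\big(1+L(L+1)/2\big)^{r+1}$ feasible patterns.*

For $r=0$ and soft reset, these two statements are due to Yang (2026, Theorem 6). For $r\ge1$ the order of two runs can reverse. A run with a higher potential but more adaptation may fire first and then fall behind.

*Proof sketch of Theorem 3.1.* After a linear change of coordinates, the difference between two runs is a vector in which each entry is influenced only by its neighbors, and only toward their signs. Such dynamics cannot create sign alternations within the vector, and each change of lead destroys one. This gives Theorem 3.2. It follows that the spike counts have pseudo-dimension at most $r+1$, and Sauer's lemma gives Corollary 3.3. We then list the feasible patterns of every dyadic block, testing each concatenation of two shorter patterns by a linear program in $r+1$ variables. The proofs are in Appendices B.1 and B.2.

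### 3.2 Near-Linear Work for Soft Reset

The circuits above are large. Without adaptation, parallel simulation costs only a logarithmic factor more than sequential simulation.

**Theorem 3.4.** *For the soft-reset neuron with $r=0$, arbitrary real inputs and arbitrary $\beta_t\in(0,1]$, all spikes and potentials can be computed in $O(\log T\log\log T)$ time and $O(T\log T)$ work.*

The $L$-step map of this neuron can have $1+L(L+1)/2$ affine pieces (Yang, 2026, Theorem 7), so the algorithm must avoid computing that map.

*Proof sketch of Theorem 3.4.* Starting from $\ell_0=\phi_0=0$, define

$$\gamma_t=\mathrm{clip}(\beta_t\ell_{t-1}+x_t),\qquad \ell_t=\beta_t\ell_{t-1}+x_t-\gamma_t,\tag{1}$$

$$\phi_t=\lfloor\phi_{t-1}\rfloor+\beta_t\,\mathrm{frac}(\phi_{t-1})+\gamma_t.\tag{2}$$

Then $N_t=\lfloor\phi_t\rfloor$ and $u_t=\ell_t+\mathrm{frac}(\phi_t)$ exactly. Recurrence (1) does not depend on (2), and both preserve order. A nondecreasing map pulls each breakpoint back to a single breakpoint, so $L$ steps of either recurrence have a description of size $O(L)$. Two scans finish the computation. See Appendix B.3.

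### 3.3 Facilitation Makes a Neuron Inherently Serial

We first show that even the simplest neuron is unlikely to have constant depth.

**Theorem 3.5.** *Simulating the soft-reset neuron with $r=0$ and $\beta_t=1/2$ is $\mathsf{NC}^1$-hard under projections, even for inputs in $[0,1]$ with $O(\log T)$ bits.*

Thus, unless $\mathsf{TC}^0=\mathsf{NC}^1$, no model in $\mathsf{TC}^0$ reproduces one LIF neuron on all inputs. This includes polynomial-size, constant-depth networks of reset-free neurons, which threshold linear filters of their inputs.

The next theorem shows that the sign condition in Theorem 3.1 cannot be dropped.

**Theorem 3.6.** *Fix a neuron with integer rates and rational strengths. Its simulation problem, with the numbers $q_t$ as part of the input, is $\mathsf P$-complete in each of these cases:*

*(a) the reset is soft, $\kappa(0)>0$, and $\kappa'(\tau)>0$ for some $\tau>0$;*

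*(b) the reset is hard, $r=1$, and $-1<b_1<0$.*

*Proof sketch of Theorem 3.6.* The slowest trace serves as a register with one base-4 digit per gate. At the start of each round, the neuron fires exactly when the register exceeds a chosen value. We arrange that the number of spikes in the round does not depend on this outcome, while their times differ slightly. The shift in time subtracts a prescribed number from the register. This erases the digit just read and writes the gate's value into the digits of its successors. The proofs of both lower bounds are in Appendix C.

**Corollary 3.7.** *Consider a neuron with either reset rule, $r=1$, integer rates $k_1<\alpha$, and rational $b_1>-1$. Its simulation problem is in $\mathsf{TC}^1$ if $b_1\ge0$ and is $\mathsf P$-complete if $b_1<0$.*

*Proof.* Only soft reset with $b_1<0$ needs comment. There $\kappa(0)=1+b_1>0$, while $\kappa$ is eventually negative and tends to zero. So it increases somewhere. ∎

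The restriction $b_1>-1$ says that the reset initially outweighs the drop in threshold.

Hardness also occurs with purely inhibitory feedback. Suppose that a soft-reset spike starts an inhibitory current of rational amplitude $c$ and integer rate $k<\alpha$. The kernel is
$$e^{-\alpha\tau}+c\,\frac{e^{-k\tau}-e^{-\alpha\tau}}{\alpha-k},$$
which has our form with $r=2$. Its derivative at zero is $c-\alpha$, so Theorem 3.6(a) applies whenever $c>\alpha$.

## 4 Related Works

Many methods parallelize spiking neurons by modifying or approximating them (Fang et al., 2023; Zhong et al., 2024; Feng et al., 2025). Huang et al. (2024) keep the soft reset and parallelize the input filter, leaving a step-by-step pass for the reset term. Taylor et al. (2023) use an absolute refractory period to simulate adaptive neurons block by block. Morrill et al. (2026) handle continuous-time hard resets, with a number of rounds that grows with the number of spikes. On the complexity side, Merrill et al. (2026) show that general nonlinear recurrent networks of polynomial precision solve $\mathsf P$-complete problems. Theorem 3.6 obtains this from one neuron.

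Yang (2026) is the closest work. Besides the results already mentioned, it shows that expanding or order-reversing resets can produce exponentially many pieces. That bound concerns explicit representations of the maps, whereas $\mathsf P$-completeness concerns all parallel algorithms. Our identity (3) extends Yang's one-variable comparison of two runs. Yang also prunes hard-reset maps with a lower envelope of the potential. Recurrence (1) is an envelope for soft reset that stays within distance one of the potential on every input.

**Order and sign changes:** The use of order preservation for parallel evaluation comes from Li et al. (2024), who also simulate one gate per written bit. Monotone circle maps such as (2) are classical in the study of forced neurons (Keener et al., 1981). The decay of sign alternations in tridiagonal systems is due to Schwarz (1970) and Smillie (1984). What we add is that the difference of two spiking runs, including their discontinuous resets, is such a system. Lemma C.1 is a version of the simulation of formulas by monotone branching programs (Barrington et al., 1998; Doron et al., 2021). Lemma C.2 is a version of the base-4 circuit encoding of Karloff and Ruzzo (1989).

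## 5 Conclusion

Reset and ordinary adaptation do not make a spiking neuron inherently serial. With a fixed number of slow adaptation variables, the neuron has polynomial-size circuits of logarithmic depth. Without adaptation, soft reset can be parallelized with the same $O(T\log T)$ work as hard reset. Reversing the sign of adaptation makes simulation $\mathsf P$-complete for both rules. Appendix D states the limits of these results.

## A Preliminaries on Sign Alternations

For a real vector $X$, let $A^+(X)$ be the greatest length of a subsequence of its entries with signs $+,-,+,\dots$. Define $A^-(X)$ likewise with signs $-,+,-,\dots$. If $X\neq0$, then $A^+(X)-A^-(X)\in\{\pm1\}$ is the sign of the first nonzero entry of $X$. We call this the *leading sign*.

**Definition A.1 (Copy move).** A *copy move* changes one entry of a vector. The new value must be zero, have the sign of the old value, or have the sign of an adjacent entry.

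**Lemma A.1.** *Neither $A^+$ nor $A^-$ increases under a copy move. Neither increases under $X\mapsto e^{\Delta G}X$, where $\Delta\ge0$ and $G$ is tridiagonal with nonnegative off-diagonal entries.*

*Proof.* Take an alternating subsequence of the vector after a copy move at position $i$. It has the same signs in the old vector, unless it uses $i$ and the sign at $i$ was taken from a neighbor $i'$. In that case $i'$ is not in the subsequence, because $i$ and $i'$ would be consecutive terms of equal sign. Replacing $i$ by $i'$ gives a subsequence of the old vector with the same signs.

For the second claim, write $G$ as a sum of matrices with one nonzero entry each. By the Lie product formula, $e^{\Delta G}$ is a limit of products of exponentials of nonnegative multiples of these matrices. Each factor either scales an entry by a positive number or adds to it a nonnegative multiple of a neighbor. So each factor is a copy move. An alternating subsequence of the limit vector has the same signs in all sufficiently close vectors, which proves the claim. ∎

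**Lemma A.2.** *For a symmetric matrix $S$ and a vector $p$, there is an orthogonal matrix $U$ such that $Up=\|p\|e_1$ and $USU^\top$ is tridiagonal with nonnegative off-diagonal entries.*

*Proof.* Map $p$ orthogonally to $\|p\|e_1$. Then apply Householder tridiagonalization, which fixes $e_1$. Finally, change the signs of the second, third and later basis vectors in turn as needed. ∎

## B Proofs for the Upper Bounds (Sections 3.1 and 3.2)

### B.1 Proof of Theorem 3.2

Primes refer to the second run. Let $D_t=N_t-N'_t$. This is an integer, $D_0=0$, and $D_t-D_{t-1}=s_t-s'_t\in\{-1,0,1\}$.

For hard reset we also record which run led most recently. Put $m_0=u_0-u'_0$. For $t\ge1$, put $m_t=D_t$ if $D_t\ne0$, and $m_t=m_{t-1}$ otherwise.

**Lemma B.1.** *For an adapting neuron with hard reset, if $D_t=0$, then $u_t-u'_t$ is zero or has the sign of $m_t$.*

*Proof.* We use induction on $t$, the case $t=0$ being the definition. If $D_{t-1}=D_t=0$, then both runs fire or neither does. So $u-u'$ is multiplied by $0$ or $\beta_t$, and $m$ is unchanged.

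Otherwise, by symmetry, let $D_{t-1}=1$ and $D_t=0$. Then $m_t=1$, $s_t=0$, $s'_t=1$ and $u'_t=0$. We show that $u_t>0$.

The first run has already fired in this block. Let $j<t$ be its last spike and put $E=e^{-\alpha(\tau_t-\tau_j)}$. Then
$$u_t=\sum_{l=j+1}^te^{-\alpha(\tau_t-\tau_l)}x_l .$$
All thresholds are at least $1$, so a reset only lowers the potential. Hence $v'_t\le Eu'_j+u_t$. Also $u'_j<\theta'_j$, whether or not the second run fired at step $j$, and $v'_t\ge\theta'_t$. Therefore
$$u_t>\theta'_t-E\theta'_j=(1-E)+\langle b,\;g'_t-Eg'_j\rangle\ge0 .$$
The last inequality holds because $k_i\le\alpha$ gives $g'_{t,i}\ge e^{-k_i(\tau_t-\tau_j)}g'_{j,i}\ge Eg'_{j,i}$. ∎

*Proof of Theorem 3.2.* For soft reset, treat the membrane as one more trace, with
$$b_0=1,\quad k_0=\alpha,\quad \rho_{t,0}=\beta_t,\quad h_{t,0}=-u_t,\quad g_{t,0}=-v_t.$$
Let $I=\{0,\dots,r\}$ for soft reset and $I=\{1,\dots,r\}$ for hard reset. The inputs cancel between the two runs, so for all $i\in I$,
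$$g_{t,i}-g'_{t,i}=\rho_{t,i}(h_{t-1,i}-h'_{t-1,i}),\qquad h_{t,i}-h'_{t,i}=g_{t,i}-g'_{t,i}+D_t-D_{t-1}.$$
Define $y_{t,i}=D_t-(h_{t,i}-h'_{t,i})$. For $t\ge1$ these equations give
$$y_{t,i}=D_{t-1}-(g_{t,i}-g'_{t,i})=\rho_{t,i}\,y_{t-1,i}+(1-\rho_{t,i})D_{t-1}.\tag{3}$$
So $y_t$ is obtained from $y_{t-1}$ by following $\dot y_i=k_i(D_{t-1}-y_i)$ for time $\tau_t-\tau_{t-1}$.

*Change of coordinates.* Let $p_i=\sqrt{b_ik_i}$, $\tilde y_i=\sqrt{b_i/k_i}\,y_i$ and $K=\mathrm{diag}(k_i)$. Apply Lemma A.2 to $-K$ and $p$, and set $z=U\tilde y$ and $J=-UKU^\top$. Then
$$\dot z=Jz+\|p\|\,D_{t-1}\,e_1,\qquad \sum_{i\in I}b_iy_i=\|p\|\,z_1.\tag{4}$$
If $I$ is empty, $z$ is omitted and $\|p\|z_1$ is read as zero. Define
$$X_t=(D_t,z_t)\ \text{ for soft reset},\qquad X_t=(m_t,D_t,z_t)\ \text{ for hard reset}.$$
In both cases $X_t$ has $r+2$ entries.

*Alternations do not increase.* We pass from $X_{t-1}$ to $X_t$ in three stages.

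1. Update $z$, keeping the other entries fixed. By (4), this is the flow of a tridiagonal matrix with nonnegative off-diagonal entries.

2. Update $D$. We claim that this is a copy move. If $D_{t-1}\ne0$, then $D_t$ is zero or has the same sign. It remains, by symmetry, to consider $D_{t-1}=0$ and $D_t=1$. Then $(v_t-\theta_t)-(v'_t-\theta'_t)>0$.
   - For soft reset, (3) and (4) show that this difference equals $\|p\|z_{t,1}$. So the right neighbor of $D$ is positive.
   - For hard reset, it equals $\beta_t(u_{t-1}-u'_{t-1})+\|p\|z_{t,1}$. So $z_{t,1}>0$ or, by Lemma B.1, $m_{t-1}>0$. Either way a neighbor of $D$ is positive.

3. For hard reset, update $m$. This is a copy move by definition.

By Lemma A.1, both $A^+(X_t)$ and $A^-(X_t)$ are nonincreasing in $t$.

*Counting.* Whenever $D_t\ne0$, the leading sign of $X_t$ is the sign of $D_t$. Across a sign change of $D$, the difference $A^+-A^-$ therefore changes by $2$. Neither term increases, so their sum drops by at least $2$. Since $D_0=0$, the vector $X_0$ has at most $r+1$ nonzero entries, and the sum starts at no more than $2r+1$. It is at least $1$ whenever $D_t\neq0$. So there are at most $r$ sign changes. ∎

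### B.2 Proofs of Corollary 3.3 and Theorem 3.1

*Proof of Corollary 3.3.* Let $\Omega=\{(t,n):1\le n\le t\le L\}$. Associate with each feasible pattern the set $\{(t,n)\in\Omega:N_t\ge n\}$, which determines the pattern.

Suppose these sets shatter $r+2$ points. The points have distinct times, because a set containing $(t,n)$ also contains $(t,n')$ for $n'<n$. Order the points by time. Take one run whose set contains exactly the odd-numbered points and one whose set contains exactly the even-numbered points. The difference of their counts is nonzero and alternates in sign at $r+2$ times. This contradicts Theorem 3.2.

So the VC dimension is at most $r+1$. By Sauer (1972), the number of sets is at most $\sum_{i\le r+1}\binom{|\Omega|}{i}\le(1+|\Omega|)^{r+1}$. ∎

**Lemma B.2.** *For fixed $r$, deciding whether a given pattern is feasible for a given block is in uniform $\mathsf{TC}^0$.*

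*Proof.* Once the spikes are prescribed, every $v_t-\theta_t$ is an affine function of $(u_0,h_0)$. Its coefficients are explicit sums of products of inputs, decay factors, strengths and pattern bits, so they can be computed in $\mathsf{TC}^0$. By induction on $t$, a state produces the pattern exactly when this function is nonnegative wherever $s_t=1$ and negative wherever $s_t=0$.

Together with $h_0\ge0$, this gives finitely many convex sets in $\mathbb R^{r+1}$. By Helly's theorem, they have a common point if and only if every subfamily of at most $r+2$ of them does. There are polynomially many such subfamilies. Each is decided by Fourier–Motzkin elimination with a constant number of arithmetic operations and comparisons. ∎

*Proof of Theorem 3.1.* Build a balanced binary tree of blocks over $1,\dots,T$. At each node we compute the list of feasible patterns, in an array whose length is the bound of Corollary 3.3. At a leaf we test both one-bit patterns.

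Traces stay nonnegative. So every feasible pattern of a block is the concatenation of feasible patterns of its two halves. At an internal node we test all such concatenations in parallel by Lemma B.2. We then pack those that pass into the array by prefix counting.

Each level has constant depth and polynomial size. Only bit patterns pass between levels, so the numbers involved do not grow. At the root, exactly one listed pattern has its inequalities satisfied by the state $(0,0)$, and we output it. ∎

### B.3 Proof of Theorem 3.4

**Lemma B.3.** *With $\ell_t$ and $\phi_t$ defined by (1) and (2), we have $N_t=\lfloor\phi_t\rfloor$ and $u_t=\ell_t+\mathrm{frac}(\phi_t)$.*

*Proof.* This holds at $t=0$. Assume it at $t-1$, and put $y=\beta_t\ell_{t-1}+x_t$ and $\delta=\beta_t\,\mathrm{frac}(\phi_{t-1})\in[0,1)$. Then $v_t=y+\delta$. We check that $s_t=\lfloor\delta+\gamma_t\rfloor$.

- If $y<0$, then $\gamma_t=0$ and $v_t<1$, so both sides are $0$.
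- If $y>1$, then $\gamma_t=1$ and $v_t>1$, so both sides are $1$.
- Otherwise $\delta+\gamma_t=v_t\in[0,2)$, and the two sides agree.

Hence $\lfloor\phi_t\rfloor=N_{t-1}+s_t$ and $\mathrm{frac}(\phi_t)=\delta+\gamma_t-s_t$. Adding $\ell_t=y-\gamma_t$ to the latter gives $v_t-s_t=u_t$. ∎

**Definition B.1 (Ordered map).** An *ordered map* is a nondecreasing, right-continuous, piecewise affine function $F:\mathbb R\to\mathbb R$ that is unbounded above and below. It is stored with *size* $n$ in one of two formats.

- *Finite:* a sorted list of $n$ breakpoints, and the formula on the leftmost piece.
- *Periodic:* $F(z+1)=F(z)+1$, and the breakpoints are the integer translates of a sorted list of $n$ points in $(0,1]$ ending with $1$.

Repeated and redundant breakpoints are allowed. Each breakpoint carries the affine formula valid immediately to its right.

**Lemma B.4.** *Let $F,G$ be ordered maps of the same format and of sizes $n,n'$. In the periodic case suppose that $\lfloor F(0)\rfloor$ is given. Then $G\circ F$ can be computed in that format, with size $n+n'$, in $O(\log\log(n+n'))$ time and $O(n+n')$ work.*

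*Proof.* Let $F^-(q)=\min\{z:F(z)\ge q\}$, so that $F(z)\ge q$ if and only if $z\ge F^-(q)$. Let $p_i$ and $q_j$ be the breakpoints of $F$ and $G$. Between consecutive points of $\{p_i\}\cup\{F^-(q_j)\}$, the map $F$ is affine and takes values in one piece of $G$. These points can therefore serve as the breakpoints of $G\circ F$.

In the periodic format, $F^-(q)\in(0,1]$ exactly when $q\in(F(0),F(0)+1]$. This interval contains $n'$ breakpoints of $G$, counted with multiplicity. They form a cyclic rotation of the stored list, shifted by integers. We use only these.

Merge the sorted lists $(F(p_i))$ and $(q_j)$. For each $q_j$ this finds the index $i$ with $F(p_i)<q_j\le F(p_{i+1})$, where the ends of the domain act as extra breakpoints. Then $F^-(q_j)$ is the smaller of $p_{i+1}$ and the point at which the formula of this piece equals $q_j$. If the slope is zero, it is $p_{i+1}$.

The list $(F^-(q_j))$ is sorted, so a second merge gives the new breakpoints. The ranks of each new breakpoint in $(p_i)$ and in $(F^-(q_j))$ identify the two formulas to compose. ∎

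*Proof of Theorem 3.4.* One step of (1) is an ordered map of finite format and size $2$. Compose these maps up a balanced tree by Lemma B.4. A block of length $L$ has size $2L$, so each level takes $O(T)$ work and $O(\log\log T)$ time.

Next pass the entry states down the tree. The right child of a node receives the value of the left child's map at the node's entry state. Comparing that state with all breakpoints in parallel takes constant time and $O(L)$ work. This yields all $\ell_t$ and $\gamma_t$.

With the $\gamma_t$ known, one step of (2) is an ordered map of periodic format and size $1$. It is nondecreasing because $\beta_t\le1$. The same two passes yield all $\phi_t$. If integer and fractional parts are carried separately, a block of length $L$ needs floors only of numbers in $[0,L+1)$, and $L$ parallel comparisons find them. Lemma B.3 then gives all potentials and spikes. ∎

## C Proofs for the Lower Bounds (Section 3.3)

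### C.1 Proof of Theorem 3.5

**Lemma C.1.** *Let $\psi$ be a formula of depth $d$ over literals and binary AND and OR. Let $a,b$ be integers with $0\le a$ and $a+d+1\le b\le W$. There is a sequence of fewer than $2^{d+1}$ nondecreasing maps of $\{0,\dots,W\}$, each determined by at most one variable and fixing every point outside $[a,b]$. Their composition sends all of $[a,b]$ to $b$ if $\psi$ is true, and to $a$ otherwise.*

*Proof.* A literal needs one map. For $\psi_1\vee\psi_2$, apply the sequence for $\psi_1$ on $[a,b]$, then the sequence for $\psi_2$ on $[a,b-1]$, and then the map that sends $b-1$ to $b$ and fixes everything else. If $\psi_1$ is true, the state reaches $b$ and stays there. Otherwise it reaches $a$, and it ends at $b$ or $a$ according to $\psi_2$. For AND, use $[a+1,b]$ in the second part and finally send $a+1$ to $a$. ∎

*Proof of Theorem 3.5.* Given numbers $c_j\in[0,1]$, feed the neuron
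$$x_{2j-1}=1-c_j,\qquad x_{2j}=(1+c_j)/2.$$
Write $\sigma_j=s_{2j-1}$ and $Z_j=\sum_{l<j}4^{l-j}\sigma_l\in[0,1/3)$, with $\sigma_l=0$ for $l\le0$.

We claim that $u_{2j-2}=2Z_j$, which holds for $j=1$. Given this, $v_{2j-1}=Z_j+1-c_j$, so
$$\sigma_j=\mathbb 1[Z_j\ge c_j].$$
Next, $v_{2j}=1+(Z_j-\sigma_j)/2$, so $s_{2j}=1-\sigma_j$. Thus $u_{2j}=(Z_j+\sigma_j)/2=2Z_{j+1}$, proving the claim.

A language in $\mathsf{NC}^1$ has formulas of depth $d=O(\log n)$. Apply Lemma C.1 with $a=0$ and $b=W=d+1$. Represent a state $p$ by $W$ consecutive bits $\sigma_j$ equal to $\mathbb 1[p\ge1],\dots,\mathbb 1[p\ge W]$. The zeros before $j=1$ represent the state $0$.

Suppose the last $W$ bits represent $p$, and we wish to append the representation of $f(p)$ for a nondecreasing map $f$. When its $i$-th bit is due, the preceding $W+i-1$ bits are known nondecreasing functions of $p$. At least one of them increases whenever $p$ does. Their contribution $H_i(p)$ to $Z_j$ therefore satisfies
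$$H_i(p+1)\ge H_i(p)+4^{-(W+i-1)},$$
while all older bits contribute less than $4^{-(W+i-1)}$. Set $c_j=H_i(p^*)$, where $p^*$ is the least state with $f(p^*)\ge i$. Set $c_j=1$ if there is no such state. Then $\sigma_j=\mathbb 1[f(p)\ge i]$.

After the last map, the last bit written is the value of the formula, and we end the input at that step. The input has polynomial length. Each current has $O(W)$ bits and depends on at most one variable. Prefixing zero currents, if necessary, ensures that $W=O(\log T)$. ∎

### C.2 Proof of Theorem 3.6

A *register program* consists of integers $w_0$ and $(c_j,d_j)_{j\le m}$. It computes
$$\sigma_j=\mathbb 1[w_{j-1}\ge c_j],\qquad w_j=w_{j-1}-\sigma_jd_j.$$

**Lemma C.2.** *Computing $\sigma_m$ is $\mathsf P$-hard for programs with $m=2n-1$, $1\le c_j,d_j<4^n$ and $0\le w_j<4^n$.*

*Proof.* We reduce from the value problem for NOR circuits, which is $\mathsf P$-complete (Greenlaw et al., 1995). The gates $1,\dots,n$ are in topological order, and each has at most two distinct predecessors. A gate is true when none of its predecessors is true. Gates without predecessors supply the constant true.

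Let $w_0=\sum_i2\cdot4^{n-i}$. For gate $i$ use two instructions:
$$c_{2i-1}=2\cdot4^{n-i},\qquad d_{2i-1}=c_{2i-1}+\sum_{l\text{ a successor of }i}4^{n-l},\qquad c_{2i}=d_{2i}=4^{n-i}.$$
We maintain the following invariant before instruction $2i-1$. In base 4, the digits of gates $1,\dots,i-1$ are zero. The digit of each gate $l\ge i$ is $2$ minus its number of true predecessors among gates $1,\dots,i-1$.

Thus $\sigma_{2i-1}=1$ exactly when gate $i$ is true. In that case the instruction clears digit $i$ and decrements the digits of the successors, without borrowing. Otherwise digit $i$ is $0$ or $1$, and instruction $2i$ leaves it zero. The invariant is preserved, and $\sigma_{2n-1}$ is the value of gate $n$. ∎

*Proof of Theorem 3.6.* All quantities in a simulation are sums of products of the given rationals and have polynomial length. So the problem is in $\mathsf P$.

For hardness, take a program from Lemma C.2 and put $M=4^n$ and $Q=M^5$. Constants in $O(\cdot)$ depend only on the neuron. By adding dummy gates we may assume that $n$ is large.

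**Choosing the inputs.** Write $\mu_t=v_t-\theta_t$ for the margin, so that the neuron fires when $\mu_t\ge0$. We will specify numbers $q_t=e^{\tau_t}$, a *reference pattern* $\bar s$, and *reference margins* $\bar\mu_t$. These determine the currents as follows. Let
$$\bar g_{t,i}=\sum_{l<t}(q_l/q_t)^{k_i}\bar s_l,\qquad \bar v_t=\bar\mu_t+1+\langle b,\bar g_t\rangle.$$
Obtain $\bar u_t$ from $\bar v_t$ and $\bar s_t$ by the reset rule, with $\bar u_0=0$, and set $x_t=\bar v_t-\beta_t\bar u_{t-1}$. These formulas can be evaluated in logspace. The barred quantities are those the neuron would have if its spikes were forced to be $\bar s$.

Instruction $j$ is simulated by round $j$. We prove by induction that the first step of round $j$ fires exactly when $\sigma_j=1$, and that the whole round has the pattern stated below. The instance ends at the first step of round $m$.

**Case (a).** Collect equal rates and write $\kappa(\tau)=\sum_la_le^{-\lambda_l\tau}$, with $a_l\ne0$ and positive integers $\lambda_1<\lambda_2<\cdots$. Put $a=a_1$ and $\lambda=\lambda_1$. Choose a rational $R>1$ with $\kappa'(\ln R)>0$. This derivative is rational. Let
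$$\epsilon_j=M^2Q^{-j\lambda},\qquad \epsilon'_j=R^{-\lambda}\Big(M^2+\frac{d_j}{a\lambda}\Big)Q^{-j\lambda}.$$
For large $n$, both are positive and $\epsilon'_j=O(\epsilon_j)=O(M^{-3})$. Round $j$ has four steps, at increasing times.

| Step | $q_t$ | $\bar\mu_t$ | $\bar s_t$ | Claimed spike |
|---|---|---|---|---|
| 1 | $Q^j$ | $Q^{-j\lambda}(w_0-c_j+\frac12)$ | 0 | $\sigma_j$ |
| 2 | $Q^j(1+\epsilon_j)$ | $\kappa(0)/2$ | 1 | $1-\sigma_j$ |
| 3 | $Q^jR$ | $\kappa'(\ln R)\,\epsilon_j/2$ | 1 | $1-\sigma_j$ |
| 4 | $Q^jR(1+\epsilon'_j)$ | $-\kappa(0)/2$ | 0 | $\sigma_j$ |

Under soft reset,
$$\mu_t-\bar\mu_t=-\sum_{l<t}\kappa(\tau_t-\tau_l)(s_l-\bar s_l).$$
In a completed round $i$, we have $s-\bar s=\sigma_i(1,-1,-1,1)$. At a later step with $q_t=q$, that round contributes
$$-\sigma_i\sum_la_l\Big(\frac{Q^i}{q}\Big)^{\lambda_l}\Big[1-(1+\epsilon_i)^{\lambda_l}+R^{\lambda_l}\big((1+\epsilon'_i)^{\lambda_l}-1\big)\Big].$$

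For $l=1$, the bracket is
$$\lambda(R^\lambda\epsilon'_i-\epsilon_i)+O(\epsilon_i^2)=d_iQ^{-i\lambda}/a+O(\epsilon_i^2).$$
This term of the sum is therefore $q^{-\lambda}(d_i+O(M^4Q^{-i}))$. For $l>1$, the bracket is $O(\epsilon_i)$ and $\lambda_l\ge\lambda+1$, so the term is $q^{-\lambda}\,O(M^2Q^i/q)$.

In round $j$ we have $q\ge Q^j$. Summing the two geometric series of errors over $i<j$, the earlier rounds contribute in total
$$q^{-\lambda}\big(w_{j-1}-w_0+O(1/M)\big).\tag{5}$$
In particular, (5) is $O(\epsilon_j/M)$. We now check the four steps.

1. The margin is $Q^{-j\lambda}\big(w_{j-1}-c_j+\frac12+O(1/M)\big)$. Since $w_{j-1}$ and $c_j$ are integers, the spike is $\sigma_j$.

2. The current round contributes $-\sigma_j\kappa(\ln(1+\epsilon_j))$. The margin is $\kappa(0)(\frac12-\sigma_j)+O(\epsilon_j)$, so the spike is $1-\sigma_j$.

3. The current round contributes $-\sigma_j\big[\kappa(\ln R)-\kappa(\ln R-\ln(1+\epsilon_j))\big]$. The margin is $\epsilon_j\big(\kappa'(\ln R)(\frac12-\sigma_j)+O(1/M)\big)$, so the spike is $1-\sigma_j$.

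4. Steps 1 and 2 together contribute $O(\epsilon_j)$, and step 3 contributes $\sigma_j\kappa(\ln(1+\epsilon'_j))$. The margin is $\kappa(0)(\sigma_j-\frac12)+O(\epsilon_j)$, so the spike is $\sigma_j$.

**Case (b).** Write $k=k_1$ and $\eta=-b_1\in(0,1)$, so that $\mu_t=v_t-1+\eta g_t$. Let $\epsilon_j=d_jQ^{-jk}/k$. Round $j$ has three steps.

| Step | $q_t$ | $\bar\mu_t$ | $\bar s_t$ | Claimed spike |
|---|---|---|---|---|
| 1 | $Q^j$ | $\eta Q^{-jk}(w_0-c_j+\frac12)$ | 0 | $\sigma_j$ |
| 2 | $Q^j(1+\epsilon_j)$ | $(1-\eta)/2$ | 1 | $1-\sigma_j$ |
| 3 | $2Q^j$ | $1$ | 1 | $1$ |

Every completed round ends with a spike, so round $j$ starts with $u=\bar u=0$. At a step of this round with $q_t=q$, the earlier rounds contribute to $g_t-\bar g_t$ the amount
$$q^{-k}\sum_{i<j}\sigma_iQ^{ik}\big(1-(1+\epsilon_i)^k\big)=q^{-k}\big(w_{j-1}-w_0+O(1/M)\big),$$
which is $O(M/Q)$. At the first two steps we also have $\bar g_t=O(1/Q)$.

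1. Here $v_t=\bar v_t=1+O(1/M)$. The margin is $\eta Q^{-jk}\big(w_{j-1}-c_j+\frac12+O(1/M)\big)$, so the spike is $\sigma_j$.

2. Now $v_t-\bar v_t=-\sigma_j+O(1/M)$ and $g_t-\bar g_t=\sigma_j+O(1/M)$. The margin is $(1-\eta)(\frac12-\sigma_j)+O(1/M)$, so the spike is $1-\sigma_j$. Afterwards $\bar u_t=0$. We have $u_t=0$ if $\sigma_j=0$, and $u_t=(1-\eta)/2+O(1/M)>0$ if $\sigma_j=1$.

3. It follows that $v_t\ge\bar v_t$, while $g_t-\bar g_t=O(1/M)$. The margin is at least $1-O(1/M)$, so the neuron fires.

This completes the induction in both cases. ∎

## D Discussion on Scope

**Work with adaptation.** The circuits of Theorem 3.1 perform $T^{O(r+1)}$ arithmetic operations. They settle the complexity question but are not a practical algorithm. We do not know whether near-linear work and polylogarithmic depth can be achieved together for $r=1$. We report no experiments.

**Exact arithmetic.** The upper bounds reproduce the exact dynamics. They need not agree bit for bit with a sequential program that rounds after every step.

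**Irregular times.** Theorems 3.1, 3.4 and 3.5 all apply on the uniform grid. Theorem 3.6 uses irregular times, and its times and currents have polynomially many bits. Whether negative adaptation is $\mathsf P$-hard on the uniform grid remains open.

**Other neurons.** Corollary 3.7 is a complete classification within its stated range. Beyond it, we leave open soft-reset kernels that decrease but have coefficients of both signs. We also leave open hard reset with positive adaptation faster than the membrane, and resets that subtract the adapted threshold. Recurrent connections between neurons are outside our model.
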